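\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\def\le{\leqslant} \def\ge{\geqslant}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{Classification of extremals and optimal trajectories in a simplified
Goddard model with a nonconvex resistance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the simplified Goddard problem of Dmitruk and Samylovskiy: to
maximize the height at a given time, with bounded thrust and fuel, when the
mass does not enter the equation of motion. The resistance is any $C^1$
function of the velocity with finite limiting speeds of ascent and fall. We
characterize all Pontryagin extremals, give an explicit max--min formula for
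the maximal height, and prove that some optimal control has at most four
switchings. The number four is sharp. For a resistance that is affine on no
interval, we describe all optimal trajectories and find a geometric condition
which is necessary and sufficient for the extremal to be unique for all flight
times and fuel supplies. The strictly concave--convex resistances of Dmitruk
and Samylovskiy satisfy this condition. For them, three of the five previously
listed types of extremals never occur, and the unique extremal, which is
globally optimal, is found explicitly.
\end{abstract}

\section{Introduction}

This paper is devoted to the optimal control problem
\begin{equation}\label{probl}
\left\{
\begin{aligned}
&\dot s=x, &&\quad s(0)=0, &&\quad s(T)\to\max,\\
&\dot x=u-\varphi(x)-g, &&\quad x(0)=0, &&\quad x(T)\ \text{is free},\\
&\dot m=-u, &&\quad m(0)=m_0, &&\quad m(T)\ge m_T,\\
&0\le u\le 1.
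\end{aligned}
\right.
\end{equation}
The variables $s,x,m$ are the height, velocity and mass of a rocket in vertical
flight, $u$ is its thrust, $g$ is the gravity, and $\varphi$ is the resistance
of the medium. The time $T$ is fixed. We write
$$
f(x)=\varphi(x)+g,\qquad \Delta m=m_0-m_T,
$$
and consider only the nontrivial case $0<\Delta m<T$. The following assumption
is in force throughout.
\begin{enumerate}
\item[(A1)] $\varphi\in C^1$, and there are numbers $a<0<b$ such that $f(a)=0$,
$f(b)=1$, and $0<f<1$ on $]a,b[$.
\end{enumerate}
Thus the rocket can take off, and $a,b$ are the limiting velocities of free
fall and of full thrust. Where this is stated, we also assume that
\begin{enumerate}
\item[(A2)] $\varphi$ is not affine on any subinterval of $[a,b]$.
\end{enumerate}
Neither assumption involves convexity, monotonicity or symmetry of $\varphi$.

Problem (\ref{probl}) is a version of Goddard's problem \cite{Goddard}. It was
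posed by Dmitruk and Samylovskiy \cite{DS}, who had earlier treated the case
$g=0$ in \cite{DStrolley}. They assume that $\varphi'>0$, that $\varphi''<0$
for $x<0$, and that $\varphi''>0$ for $x>0$. Their main result is a list of
five possible types of extremal controls:
$$
\begin{gathered}
\text{Ia: }(1,0),\qquad \text{Ib: }(1,u_{sing},0),\\
\text{IIa: }(0,1,0),\qquad \text{IIb: }(0,1,u_{sing},0),\qquad
\text{III: }(1,0,1,0).
\end{gathered}
$$
They exclude type III for a quadratic resistance \cite[Theorem 6.1]{DS}, and
note that an extremal with $x\ge0$ is optimal among the processes with $x\ge0$.
The optimality of extremals in general, their uniqueness, and their dependence
on the parameters are left open. A synthesis for a variant in which the time is
constrained rather than fixed was announced in \cite{SD}. For the classical
model with variable mass, Tsiotras and Kelley \cite{TK1,TK2} showed that a
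transonic drag law, or a bound on the flight time, can complicate the
switching structure.

We answer the questions of \cite{DS}, and we solve the problem without the
assumptions on $\varphi'$ and $\varphi''$. The results are as follows.
\begin{enumerate}[-]
\item Under (A1), Theorem \ref{thClass} gives necessary and sufficient
conditions for a process to be an extremal, in terms of one straight line
under the graph of $f$.
\item Under (A1), Theorem \ref{thOpt} gives a formula for the maximal height
and an optimal control with at most four switchings. Under (A2) it describes
all optimal processes; in particular, types IIa, IIb, III are then never
optimal. Theorem \ref{thHump} shows that four switchings may be necessary.
\item Under (A1) and (A2), Theorem \ref{thAlt} establishes an alternative,
decided by an explicit condition on the graph of $f$. Either the extremal is
unique for all $T,\Delta m$ and has at most two switchings, or, as $T,\Delta m$
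vary, there are nonoptimal extremals with arbitrarily many switchings.
\item Every resistance admitted in \cite{DS} falls in the first case. For such
a resistance no process of type IIa, IIb or III satisfies the maximum
principle, and an explicit threshold separates types Ia and Ib
(Theorem \ref{thCC}).
\end{enumerate}

In \cite{DS} the conservation of the Pontryagin function is used at the zeros
of the switching function. We use it at all times, so that the costate becomes
a function of the velocity along each arc. This device, like the construction
of a tangent at the cruising speed, is familiar in optimal train control,
where a convexity condition is imposed on the resistance (see \cite{Train}).
The formula for the height is suggested by the duality for occupation measures
(see \cite{Vinter}), which we apply after fixing the maximal velocity. No
results of these papers are needed in the proofs.

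\section{Preliminaries}

An optimal process exists by Filippov's theorem, as observed in \cite{DS}. For
$x\in\,]a,b[$ put
$$
A(x)=\int_0^x\frac{d\xi}{1-f(\xi)},\qquad B(x)=\int_0^x\frac{d\xi}{f(\xi)}.
$$
The increments of $A$ and $B$ measure time along the arcs $u=1$ (full thrust)
and $u=0$ (coast), respectively. Note that
\begin{equation}\label{dAB}
f\,dA=dA-dx,\qquad f\,dB=dx,\qquad dA+dB=dA/f.
\end{equation}
Since $f$ is Lipschitz on $[a,b]$, we have $A(x)\to+\infty$ as $x\to b$ and
$B(x)\to-\infty$ as $x\to a$. Define $R\in\,]0,b[$ by
$$
A(R)=\Delta m .
$$

\begin{lemma}\label{lemRange}
Every admissible process satisfies $a<x(t)\le R$ and $|\dot x|\le1$. The
velocity strictly increases on any interval where $u=1$ and strictly decreases
on any interval where $u=0$.
\end{lemma}

\begin{proof}
As long as $a<x<b$, we have
$$
\frac{d}{dt}A(x)=\frac{u-f}{1-f}\le u,\qquad
\frac{d}{dt}B(x)=\frac{u-f}{f}\ge-1 .
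$$
Hence $A(x)\le\Delta m$ and $B(x)\ge-T$, so $x$ stays in a compact part of
$]a,R]$. The other claims follow from $0<f(x)<1$.
\end{proof}

\begin{definition}
The \emph{peak} of a process is the number $r=\max_t x(t)\in[0,R]$. A process
is \emph{unimodal} if, for some $t^*$, its velocity is nondecreasing on
$[0,t^*]$ and nonincreasing on $[t^*,T]$. A \emph{hold at $z$} is an arc on
which $x\equiv z$, and so $u\equiv f(z)$.
\end{definition}

As in \cite{DS}, the notation $u=(u_1,u_2,\ldots)$ lists the values of the
control on consecutive intervals; an entry $f(z)$ stands for a hold at $z$. We
also write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$.

\section{Maximum principle for problem (\ref{probl})}

The costates of $s$ and $m$ are constants, denoted by $\alpha_0$ and $\alpha$.
The Pontryagin function is $H=\alpha_0x+\psi(u-f(x))-\alpha u$. An admissible
process is called an \emph{extremal} if there are $\alpha_0,\alpha\ge0$, not
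both zero, and a function $\psi$ such that
$$
\dot\psi=-\alpha_0+\psi f'(x),\qquad \psi(T)=0,\qquad \alpha\,(m(T)-m_T)=0,
$$
and $u(t)$ maximizes $H$ over $[0,1]$ for almost all $t$. By the maximum
principle \cite{PMP}, every optimal process is an extremal.

We recall from \cite{DS} why both constants are positive. If $\alpha_0=0$, then
$\psi\equiv0<\alpha$ and $u\equiv0$, which violates the complementarity
condition. So we take $\alpha_0=1$. Then $\psi>0$ on $[0,T[$, and $\alpha=0$
would give the inadmissible control $u\equiv1$.

Introduce the switching function $\sigma=\psi-\alpha$, and for numbers
$\alpha,y$ put
\begin{equation}\label{P}
P(x)=\alpha f(x)-(x-y).
\end{equation}
The derivative $P'$ does not depend on $y$. We see that a process is an
extremal if and only if $\int_0^Tu\,dt=\Delta m$ and, for some $\alpha>0$, the
solution of
\begin{equation}\label{adj}
\dot\sigma=P'(x)+\sigma f'(x),\qquad \sigma(T)=-\alpha
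\end{equation}
satisfies, almost everywhere,
\begin{equation}\label{max}
u=1\ \text{ where }\sigma>0,\qquad u=0\ \text{ where }\sigma<0.
\end{equation}

\section{Analysis of the maximum principle}

Fix an extremal with multiplier $\alpha$ and peak $r$, and take $y=x(T)$ in
(\ref{P}). Then $P=\alpha(f-\ell)$, where
$$
\ell(x)=(x-y)/\alpha .
$$
We call $\ell$ the \emph{line} of the extremal and
$Z=\{x\in[a,r]:P(x)=0\}$ its \emph{contact set}.

\begin{lemma}\label{lemEnergy}
For all $t\in[0,T]$,
$$
P(x(t))=\sigma^+(t)\,\bigl(1-f(x(t))\bigr)+\sigma^-(t)\,f(x(t)).
$$
In particular, $P(x(t))\ge0$, with equality exactly when $\sigma(t)=0$.
\end{lemma}

\begin{proof}
The function $E=\sigma^+-\sigma f(x)-P(x)$ is Lipschitz in $t$. Since
$\dot\sigma=0$ almost everywhere on $\{\sigma=0\}$, condition (\ref{max}) gives
$d\sigma^+/dt=u\dot\sigma$ almost everywhere. By (\ref{adj}),
$$
\dot E=\dot\sigma\,(u-f)-(\sigma f'+P')\,\dot x=0 .
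$$
Also $E(T)=\alpha f(y)-P(y)=0$. Hence $E\equiv0$, which is the claim.
\end{proof}

\begin{lemma}\label{lemLine}
An extremal has the following properties.
\begin{enumerate}[1)]
\item It ends with a coast, so that $y<r$.
\item $P\ge0$ on $[a,r]$, and $Z$ is a nonempty subset of $]y,r]$.
\item If $r>0$, then $r\in Z$.
\item If it contains a hold at $z$ of positive length, then $P(z)=P'(z)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Claim 1) follows from $\sigma(T)<0$. The velocity takes all values in $[y,r]$,
so $P\ge0$ there by Lemma \ref{lemEnergy}. On $[a,y]$ we have $P>0$ directly
from (\ref{P}). Since $u\not\equiv0$, the function $\sigma$ has a zero, and so
$Z\ne\emptyset$. This proves 2).

If $r>0$, the peak is attained at an interior time. There $\sigma=0$, because
$x$ is strictly monotone near any time at which $\sigma\ne0$. This gives 3).
On a hold we have $0<u<1$, hence $\sigma\equiv0$, and 4) follows from
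Lemma \ref{lemEnergy} and (\ref{adj}).
\end{proof}

Thus the holds of an extremal are singular arcs, and they occur only at points
where its line is tangent to the graph of $f$.

\section{Classification of extremals}

We can now eliminate the costate. The next theorem says that an extremal may
switch at any contact point, in any order, and nowhere else.

\begin{theorem}\label{thClass}
Assume {\rm(A1)}. An admissible process with peak $r$ and final velocity $y$ is
an extremal if and only if it spends all the fuel and, for some $\alpha>0$, the
function {\rm(\ref{P})} satisfies the following conditions.
\begin{enumerate}
\item[\rm(E1)] $P\ge0$ on $[a,r]$.
\item[\rm(E2)] On each connected component of
$\Omega=\{t\in[0,T]:P(x(t))>0\}$, either $u=0$ a.e.\ or $u=1$ a.e. On the
component containing $T$, $u=0$.
\item[\rm(E3)] If $P(r)=0$ and $P'(r)\ne0$, there is no hold at $r$ of positive
length.
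\end{enumerate}
\end{theorem}

\begin{proof}
Necessity follows from (\ref{max}) and Lemmas \ref{lemEnergy} and
\ref{lemLine}. To prove sufficiency, define
$$
\sigma(t)=\frac{P(x(t))}{u-f(x(t))}\quad\text{on }\Omega,\qquad
\sigma(t)=0\quad\text{outside }\Omega,
$$
where $u$ is the constant value of the control on the component in question.
Condition (\ref{max}) holds, and $\sigma(T)=-P(y)/f(y)=-\alpha$. Since $x(t)$
stays in a compact part of $]a,b[$, we have $|\sigma(t)|\le CP(x(t))$ for some
$C$. Hence $\sigma$ is continuous.

On $\Omega$, differentiation gives the equation in (\ref{adj}). Let
$t_0\notin\Omega$ and $P'(x(t_0))=0$. Then $P(x(t))=o(|t-t_0|)$, so
$\dot\sigma(t_0)=0$ and the equation holds at $t_0$ as well.

It remains to consider the times at which $P(x)=0$ and $P'(x)\ne0$. By (E1),
$x=r$ at each of them. If such times exist, choose $\delta>0$ with $P>0$ on
$[r-\delta,r[$. Let $t'<t''$ be two of them. By (E3), the minimum of $x$ on
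$[t',t'']$ is less than $r$. By (E2), it is attained outside $\Omega$, so it is
less than $r-\delta$. Therefore $t''-t'>2\delta$, and there are only finitely
many such times. Since $\sigma$ and the right-hand side of the equation are
continuous, (\ref{adj}) holds on the whole of $[0,T]$.
\end{proof}

\section{Optimality of extremals}

We first solve the problem among the processes with a prescribed peak. For
$0\le r\le R$ and $a<y\le r$ put
\begin{equation}\label{alpha}
\alpha(r,y)=\max_{a<x\le r}\frac{x-y}{f(x)}\ \ge0,
\end{equation}
\begin{equation}\label{J}
J(r,y)=yT+\alpha(r,y)\bigl(\Delta m-A(r)\bigr)
+\int_0^r\frac{x-y}{1-f(x)}\,dx+\int_y^r\frac{x-y}{f(x)}\,dx .
\end{equation}
In this section $P$ is the function (\ref{P}) with $\alpha=\alpha(r,y)$. It is
nonnegative on $[a,r]$. Its zero set $Z$ in $[a,r]$ is the set of maximizers in
(\ref{alpha}), a nonempty compact subset of $[y,r]$. By Lemma \ref{lemLine},
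the multiplier of an extremal with peak $r$ and final velocity $y$ equals
$\alpha(r,y)$, so the notation agrees with the previous one.

\begin{lemma}\label{lemId}
Let an admissible process attain its peak $r$ at a time $t^*$. Put
$\rho=(1-u)/(1-f(x))$ on $[0,t^*[$ and $\rho=u/f(x)$ on $[t^*,T]$. Then, for
every $y\in\,]a,r]$,
\begin{equation}\label{id}
J(r,y)-s(T)=\alpha\Bigl(\Delta m-\int_0^Tu\,dt\Bigr)
+\int_y^{x(T)}(x-y)\,dB+\int_0^TP(x)\rho\,dt,
\end{equation}
and each of the three terms on the right is nonnegative.
\end{lemma}

\begin{proof}
Integrating $x=y+\alpha f(x)-P(x)$ and using $f(x)=u-\dot x$, we get
\begin{equation}\label{height}
s(T)=yT+\alpha\Bigl(\int_0^Tu\,dt-x(T)\Bigr)-\int_0^TP(x)\,dt .
\end{equation}
We have $1=\rho+\dot x/(1-f)$ before $t^*$ and $1=\rho-\dot x/f$ after $t^*$.
Hence
$$
\int_0^TP(x)\,dt=\int_0^TP(x)\rho\,dt+\int_0^rP\,dA+\int_{x(T)}^rP\,dB .
$$
This uses only the chain rule, and does not require $x$ to be monotone. By
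(\ref{dAB}),
\begin{align*}
\int_0^rP\,dA&=\alpha\bigl(A(r)-r\bigr)-\int_0^r(x-y)\,dA,\\
\int_{x(T)}^rP\,dB&=\alpha\bigl(r-x(T)\bigr)-\int_{x(T)}^r(x-y)\,dB .
\end{align*}
Substitution into (\ref{height}) gives (\ref{id}). The middle term of
(\ref{id}) is nonnegative for either order of $y$ and $x(T)$. The other two are
nonnegative by the fuel constraint and the inequalities $\alpha,P,\rho\ge0$.
\end{proof}

\begin{lemma}\label{lemW}
For each $r\in[0,R]$, the function $J(r,\cdot)$ is strictly convex and attains
its minimum on $]a,r]$. The number
$$
W(r)=\min_{a<y\le r}J(r,y)
$$
is the maximum of $s(T)$ over all admissible processes with peak $r$.

Let $y$ be the minimizer, $z_0=\min Z$ and $z_1=\max Z$. The maximum is
attained by a process consisting of full thrust up to the velocity $r$ and a
coast down to $y$, interrupted by holds at $z_1$ and $z_0$. Some of these arcs
may have zero length.
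\end{lemma}

\begin{proof}
Put
$$
\mu=\Delta m-A(r)\ge0,\qquad \theta(y)=T-A(r)-B(r)+B(y).
$$
For $y$ in a segment $[a',r]\subset\,]a,r]$, the maximum in (\ref{alpha}) can
be taken over $x\in[a',r]$. Thus $\alpha(r,\cdot)$ is locally the maximum of a
compact family of affine functions. It is therefore convex, and its left and
right derivatives are the least and the greatest of the active slopes
$-1/f(z)$, $z\in Z$. If $y<r$, then $\alpha>0$ and $f(z)=(z-y)/\alpha$
increases on $Z$. If $y=r$, then $\alpha=0$ and $Z=\{r\}$. So the one-sided
derivatives of $J$ in $y$ are
\begin{equation}\label{der}
J'_-=\theta(y)-\frac{\mu}{f(\min Z)},\qquad
J'_+=\theta(y)-\frac{\mu}{f(\max Z)} .
\end{equation}
Since $\theta$ strictly increases, $J(r,\cdot)$ is strictly convex. Since
$\theta(y)\to-\infty$ as $y\to a$, it decreases near $a$. Hence it has a unique
minimizer $y\in\,]a,r]$.

Suppose that $y<r$. Then $J'_-\le0\le J'_+$, which means that $\theta(y)\ge0$
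and $\theta(y)f(z_0)\le\mu\le\theta(y)f(z_1)$. Therefore there are
$\theta_0,\theta_1\ge0$ with
\begin{equation}\label{theta}
\begin{aligned}
\theta_0+\theta_1&=T-A(r)-B(r)+B(y),\\
\theta_0f(z_0)+\theta_1f(z_1)&=\Delta m-A(r).
\end{aligned}
\end{equation}
Take the process described in the lemma, with a hold of length $\theta_i$ at
$z_i$. By (\ref{theta}), it lasts for the time $T$ and spends the fuel
$\Delta m$. With $t^*=A(r)$, we have $\rho=0$ on the thrust and coast arcs and
$P=0$ on the holds. So the right-hand side of (\ref{id}) vanishes.

Suppose that $y=r$. Then $J'_-\le0$ gives $(T-A(r))f(r)\le\mu$. Hence full
thrust up to $r$, followed by a hold until the time $T$, is admissible. Since
$\alpha=0$, the right-hand side of (\ref{id}) vanishes again.

In both cases $s(T)=W(r)$. By Lemma \ref{lemId}, no admissible process with
peak $r$ gives more.
\end{proof}

These two lemmas lead to the solution of the problem.

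\begin{theorem}\label{thOpt}
Assume {\rm(A1)}.
\begin{enumerate}[1)]
\item The maximal height in problem {\rm(\ref{probl})} equals
$$
\max_{0\le r\le R}\ \min_{a<y\le r}J(r,y).
$$
\item There is an optimal control with at most four switchings, of the form
\begin{equation}\label{five}
u=\bigl(u_0,\ f(z_1),\ 0,\ f(z_0),\ 0\bigr),\qquad u_0\in\{0,1\},\quad z_0\le z_1,
\end{equation}
where some of the arcs may be absent.
\item Every unimodal extremal gives the global maximum among the admissible
processes with the same peak.
\item If {\rm(A2)} also holds, then a process is optimal if and only if it is a
unimodal extremal whose peak maximizes $W$. In particular, no process of type
IIa, IIb or III is optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
1) This follows from Lemma \ref{lemW} and the existence of an optimal process.

2) Let $r$ maximize $W$. The process of Lemma \ref{lemW} is then optimal, and
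hence is an extremal. If $r>0$, then $z_1=r$ by Lemma \ref{lemLine}, and we
obtain (\ref{five}) with $u_0=1$. If $r=0$, there is no thrust arc, and we
obtain (\ref{five}) with $u_0=0$.

3) Take $t^*$ from the definition of unimodality and $y=x(T)$. By (E2) and
Lemma \ref{lemRange}, almost everywhere on $\Omega$ we have $u=1$ before $t^*$
and $u=0$ after $t^*$. So $P(x)\rho=0$ almost everywhere, and (\ref{id}) gives
$s(T)=J(r,y)\ge W(r)$.

4) Sufficiency follows from 1) and 3). Conversely, an optimal process is an
extremal, its peak $r$ maximizes $W$, and $s(T)=J(r,y)$ for the minimizer $y$.
By (\ref{id}), $P(x)\rho=0$ almost everywhere. Hence $P(x)\dot x\ge0$ before
$t^*$ and $P(x)\dot x\le0$ after $t^*$. If $Q$ is a primitive of $P$, then
$Q(x(t))$ is nondecreasing before $t^*$ and nonincreasing after it. By (A2),
the nonnegative function $P$ vanishes on no interval, so $Q$ strictly increases
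on $[a,r]$. Thus the process is unimodal. Finally, in types IIa, IIb and III a
coast precedes an arc of full thrust, so these types are not unimodal.
\end{proof}

\section{Uniqueness of extremals}

We now determine the resistances for which the maximum principle alone singles
out the optimal process.

\begin{definition}
A pair of points $z<w$ of $]a,b[$ is a \emph{double contact} if the line $\ell$
through $(z,f(z))$ and $(w,f(w))$ satisfies
$$
\ell(a)<0,\qquad \ell\le f\ \text{ on }[a,w^+].
$$
\end{definition}

This notion depends only on $f$, and not on $T$ or $\Delta m$.

\begin{lemma}\label{lemTan}
Suppose that $f$ has no double contacts. Let $\ell$ be the tangent to $f$ at a
point $z\in\,]a,b[$, and let $\ell(a)<0$ and $\ell\le f$ on $[a,z^+]$. Then
$\ell<f$ on $]z,b[$.
\end{lemma}

\begin{proof}
Put $D=f-\ell$. Let $z<0$. A zero of $D$ in $]z,0]$ would form a double contact
with $z$, so $D>0$ there. The first zero of $D$ in $]0,b[$ would also form a
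double contact with $z$, so there is none.

Let $z\ge0$. If $D\ge0$ on $]z,b[$, then $D$ has no zeros there, for the same
reason. Suppose that $D(v)<0$ for some $v\in\,]z,b[$. For $\varepsilon>0$ put
$$
D_\varepsilon(x)=D(x)+\varepsilon(x-z),\qquad
\kappa=\min_{[a,z]}D_\varepsilon .
$$
We have $\kappa\ge-\varepsilon(z-a)$. Also $\kappa<0$, since
$D_\varepsilon(z)=0$ and $D'_\varepsilon(z)=\varepsilon$. Take $\varepsilon$ so
small that $D_\varepsilon(a)>0$ and $D_\varepsilon(v)<\kappa$. The minimum
$\kappa$ is attained at some $z'\in\,]a,z[$. Let $w$ be the first point of
$]z,v[$ with $D_\varepsilon(w)=\kappa$. The function $D_\varepsilon-\kappa$
differs from $f$ by an affine function. It is nonnegative on $[a,w]$, positive
at $a$, and zero at $z'$ and $w$. Since $w>0$, the pair $z',w$ is a double
contact, which is impossible.
\end{proof}

For $a<z\le R$ define
$$
G(z)=A(z^+)+B(z^+)+\frac{\Delta m-A(z^+)}{f(z)} .
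$$
By the last relation in (\ref{dAB}), for $z_1<z_2$ we have
\begin{equation}\label{G}
\begin{aligned}
G(z_1)-G(z_2)={}&\int_{z_1^+}^{z_2^+}\Bigl(\frac1{f(z_1)}-\frac1{f(x)}\Bigr)dA\\
&+\bigl(\Delta m-A(z_2^+)\bigr)\Bigl(\frac1{f(z_1)}-\frac1{f(z_2)}\Bigr).
\end{aligned}
\end{equation}

\begin{lemma}\label{lemUniq}
If $f$ has no double contacts, then problem {\rm(\ref{probl})} has exactly one
extremal. Its control is $(u_0,f(z),0)$ with $u_0\in\{0,1\}$, where one of the
first two arcs may be absent.
\end{lemma}

\begin{proof}
An extremal exists because an optimal process does. By Lemma \ref{lemLine}, any
two points of its contact set would form a double contact. So $Z=\{z\}$. The
set $\{t:x(t)=z\}$ is a segment or a point, since by (E2) the velocity would be
strictly monotone on a gap of this set. Thus the extremal goes from $0$ to $z$
with a constant control $u_0\in\{0,1\}$, holds at $z$ for a time $\tau\ge0$,
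and coasts down to $y$. The balances of fuel and time read
\begin{equation}\label{bal}
\tau=\frac{\Delta m-A(z^+)}{f(z)},\qquad T=G(z)-B(y).
\end{equation}
In particular, $z$ determines the extremal.

Suppose that there are two extremals, with contact points $z_1<z_2$, lines
$\ell_1,\ell_2$ and final velocities $y_1,y_2$. Since $z_1^+<R$, the first one
has a hold of positive length. So $\ell_1$ is tangent to $f$ at $z_1$, and
Lemma \ref{lemTan} gives
$$
f(x)>\ell_1(x)>f(z_1)\qquad\text{for } z_1<x<b .
$$
By (\ref{G}), $G(z_1)\ge G(z_2)$. By (\ref{bal}), $y_1\ge y_2$.

On the other hand, $\ell_2(z_1)\le f(z_1)=\ell_1(z_1)$ and
$\ell_2(z_2)=f(z_2)>\ell_1(z_2)$. So the affine function $\ell_2-\ell_1$ is
negative to the left of $z_1$. At the point $y_1<z_1$ this gives
$\ell_2(y_1)<0$, that is, $y_1<y_2$. This contradiction proves the lemma.
\end{proof}

We arrive at the following alternative.

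\begin{theorem}\label{thAlt}
Assume {\rm(A1)} and {\rm(A2)}. The following statements are equivalent:
\begin{enumerate}[(i)]
\item $f$ has no double contacts;
\item for all $T,\Delta m$, the extremal is unique;
\item for all $T,\Delta m$, every extremal is globally optimal;
\item for all $T,\Delta m$, every extremal control is piecewise constant with
at most two switchings.
\end{enumerate}
If they fail, then for every $n\ge1$ there are $T,\Delta m$ for which the
problem has a nonoptimal bang-bang extremal with at least $2n$ switchings.
\end{theorem}

\begin{proof}
By Lemma \ref{lemUniq}, (i) implies (ii) and (iv). Since an optimal process
exists and is an extremal, (ii) implies (iii). It remains to construct the
extremals in the last statement when (i) fails, because they violate (iii) and
(iv).

Let $z<w$ be a double contact. Its line is negative at $a$ and positive at $z$,
so it equals $(x-y)/\alpha$ with $\alpha>0$ and $a<y<z$. Go from $0$ to $w$
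with the control $1$ if $w>0$, and with the control $0$ if $w<0$. Then, $n$
times in succession, coast down to $z$ and return to $w$ with full thrust.
Finally, coast down to $y$. Let $T$ be the duration of this process and
$\Delta m$ the fuel it spends. Then $0<\Delta m<T$.

The peak is $w^+$, all switchings occur at zeros of $P$, and there are no
holds. By Theorem \ref{thClass}, the process is an extremal. It is not
unimodal, so by Theorem \ref{thOpt} it is not optimal.
\end{proof}

\begin{rem}
For $n=1$ this extremal is of type III if $w>0$, and of type IIa if $w\le0$. So
these types do occur, but only when $f$ has a double contact.
\end{rem}

\section{Case of a concave--convex resistance function}

In this section $\varphi$ is strictly concave on $[a,0]$ and strictly convex on
$[0,b]$. This covers the resistances of \cite{DS}, and also the purely
quadratic law $\varphi=cx|x|$, $c>0$.

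\begin{lemma}\label{lemCC}
The function $f$ has no double contacts.
\end{lemma}

\begin{proof}
For a double contact $z<w$, the function $f-\ell$ has a local minimum at $z$.
By strict concavity, $z$ cannot be negative. So $\ell$ is the tangent at a
point $z\ge0$, and strict convexity gives $f(w)>\ell(w)$, a contradiction.
\end{proof}

It is therefore enough to exhibit one extremal for each $T,\Delta m$. The
derivative of $f(x)/(x-a)$ has the sign of $p(x)=(x-a)f'(x)-f(x)$. For
$x_1<x_2$,
$$
p(x_2)-p(x_1)=(x_1-a)\bigl(f'(x_2)-f'(x_1)\bigr)
+\int_{x_1}^{x_2}\bigl(f'(x_2)-f'(x)\bigr)dx .
$$
So $p$ strictly decreases on $[a,0]$, starting from $p(a)=0$, and strictly
increases on $[0,b]$. Hence $f(x)/(x-a)$ has a unique minimum point $x_*$ on
$]a,b]$, it decreases on $]a,x_*]$, and $x_*>0$.

Suppose that $x_*<R$. Then $p(x_*)=0$, so the tangent at $x_*$ passes through
$(a,0)$, has positive slope, and lies under the graph of $f$ on $[a,b]$. For
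$z\in[x_*,R]$, the tangent at $z$ meets the axis at the point
$$
N(z)=z-\frac{f(z)}{f'(z)} .
$$
If $x_*\le z_1<z_2\le R$, then by strict convexity the tangent at $z_2$ lies
strictly below the tangent at $z_1$ for all $x\le z_1$. This has two
consequences. First, $N$ strictly increases, starting from $N(x_*)=a$. Second,
the tangent at any $z\in[x_*,R]$ lies under the graph on $[a,x_*]$, and hence,
by convexity, on $[a,b]$.

For $x_*<z\le R$ put
$$
\Theta(z)=G(z)-B(N(z))
=A(z)+\frac{\Delta m-A(z)}{f(z)}+\int_{N(z)}^z\frac{dx}{f(x)} .
$$
Since $f$ increases on $[x_*,R]$, formula (\ref{G}) shows that $G$ is
nonincreasing there. Thus $\Theta$ is continuous and strictly decreases from
$+\infty$ to the value
$$
T_*=\Theta(R)=\Delta m+\int_{N(R)}^R\frac{dx}{f(x)} .
$$
If $R\le x_*$, we set $T_*=+\infty$.

\begin{theorem}\label{thCC}
Assume {\rm(A1)}, and let $\varphi$ be strictly concave on $[a,0]$ and strictly
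convex on $[0,b]$. Then problem {\rm(\ref{probl})} has exactly one extremal,
and it is the unique optimal process.
\begin{enumerate}[1)]
\item If $T\le T_*$, it is of type Ia, with the switching time $\Delta m$.
\item If $T>T_*$, it is of type Ib. Its singular velocity is the unique root
$z\in\,]x_*,R[$ of the equation $\Theta(z)=T$, and its switching times are
$$
t_1=A(z),\qquad t_2=t_1+\frac{\Delta m-t_1}{f(z)} .
$$
In this range of parameters $z$ strictly decreases in $T$, strictly increases
in $\Delta m$, and tends to $x_*$ as $T\to\infty$ with $\Delta m$ fixed.
\end{enumerate}
In particular, no process of type IIa, IIb or III satisfies the maximum
principle.
\end{theorem}

\begin{proof}
By Lemmas \ref{lemUniq} and \ref{lemCC}, we only have to check that the stated
processes satisfy the conditions of Theorem \ref{thClass}.

1) The peak is $R$, and the final velocity $y>a$ is given by
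$B(R)-B(y)=T-\Delta m$. Let $\ell$ be the line through $(y,0)$ and $(R,f(R))$.
If $R\le x_*$, compare $\ell$ with the line through $(a,0)$ and $(R,f(R))$. If
$R>x_*$, then $T\le T_*$ means that $y\ge N(R)$, and we compare $\ell$ with the
tangent at $R$. In each case the comparison line lies under the graph on
$[a,R]$, and $\ell$ is at least as steep. This proves (E1). The only switching
occurs at the contact point $R$, and there are no holds, so (E2) and (E3) hold.

2) The process spends all the fuel, and its final velocity is $N(z)$ because
$\Theta(z)=T$. Take for $\ell$ the tangent at $z$. It lies under the graph,
both switchings occur at the velocity $z$, and $P(z)=P'(z)=0$. So (E1)--(E3)
hold. The claims about $z$ follow from the properties of $\Theta$ stated above
and from $\partial\Theta/\partial\Delta m=1/f(z)>0$.
\end{proof}

\begin{rem}
Let $\varphi(x)=kx+cx|x|$ with $k\ge0$, $c>0$, and let $0<g<1$. The equality
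$f(a)=0$ gives $p(x)=c\,(x^2-2ax-a^2)$ for $x\ge0$. Hence
$x_*=\min\{b,(\sqrt2-1)|a|\}$. So a singular arc appears for large $T$ if and
only if burning all the fuel at full thrust brings the rocket to more than
$\sqrt2-1$ times its limiting speed of fall.
\end{rem}

\section{Case of a resistance function with a hump}

We finally show that none of the five arcs in (\ref{five}) can be dropped in
general. The following condition describes a resistance with a hump, such as
the one caused by a transonic rise of drag.
\begin{enumerate}
\item[(H)] There is a line $\ell$ with $\ell\le f$ on $[a,b]$, where equality
holds exactly at two points $z_0,z_1$. They satisfy $0<z_0<z_1<b$, and $f$ is
strictly convex near each of them.
\end{enumerate}
For example, (A1), (A2) and (H) hold for
$$
f(x)=\frac12+\frac{x}{10}+10^{-5}(x-1)^2(x-2)^2,\qquad g=f(0).
$$
Indeed, $f'>0$ on $[-6,5]$, $f(-6)<0$, $f(2)<1$ and $f(5)>1$.

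Under (H) we have $\ell(a)<0<\ell(z_0)$, so $\ell=(x-y)/\alpha$ with $\alpha>0$
and $a<y<z_0$. Fix a number $\lambda$ with $f(z_0)<\lambda<f(z_1)$, and let
$\Delta m=\lambda T$. Define $\theta_0,\theta_1$ by the system (\ref{theta})
with $r=z_1$. Both numbers are positive for large $T$.

\begin{theorem}\label{thHump}
Assume {\rm(A1)}, {\rm(A2)} and {\rm(H)}, and let $\Delta m=\lambda T$ with a
fixed $\lambda\in\,]f(z_0),f(z_1)[$. For all sufficiently large $T$, the
optimal controls are exactly
\begin{equation}\label{seven}
u=\bigl(1,\ f(z_0),\ 1,\ f(z_1),\ 0,\ f(z_0),\ 0\bigr),
\end{equation}
where the three holds have lengths $\tau$, $\theta_1$ and $\theta_0-\tau$, and
$\tau\in[0,\theta_0]$ is arbitrary. In particular, there is a continuum of
optimal controls, and each has at least two singular arcs and at least four
switchings.
\end{theorem}

\begin{proof}
Put $P=\alpha(f-\ell)$. The processes (\ref{seven}) spend all the fuel and end
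at the velocity $y$. They have a common value $C$ of $\int_0^TP(x)\,dt$, which
does not depend on $T$. By (\ref{height}), they all give the same height. So it
suffices to show that any optimal process is one of them.

By (\ref{height}), an optimal process satisfies
$\int_0^TP(x)\,dt\le C+\alpha(b-a)$. Choose disjoint segments
$U_0,U_1\subset\,]0,b[$ that contain $z_0,z_1$ in their interiors, on which $f$
is strictly convex, and for which
$$
\max_{U_0}f<\lambda<\min_{U_1}f .
$$
On $[a,b]\setminus(U_0\cup U_1)$ the function $P$ is bounded away from zero.
Hence the time spent outside $U_0\cup U_1$ is bounded uniformly in $T$. Since
$\int_0^Tf(x)\,dt=\lambda T-x(T)$, the time spent in each $U_i$ is at least
$cT-C'$, with constants $c>0$ and $C'$ independent of $T$.

By Theorem \ref{thOpt}, the optimal process is a unimodal extremal. Let
$\tilde\ell$ be its line. It meets the graph of $f$ over $U_i$ in at most two
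points. At all other velocities in $U_i$, condition (E2) gives
$|\dot x|\ge\min_{U_i}\min(f,1-f)>0$. By unimodality, the total time spent at
those velocities is bounded uniformly in $T$. So for large $T$ the process
spends a positive time at some $\tilde z_i\in U_i$, and, being unimodal, has a
hold there. By Lemma \ref{lemLine}, $\tilde\ell$ is tangent to $f$ at
$\tilde z_0$ and $\tilde z_1$.

By convexity, $\tilde\ell\le f$ on $U_0\cup U_1$. So $\tilde\ell-\ell$ is
nonpositive at $z_i$ and nonnegative at $\tilde z_i$. This affine function thus
has a zero in each $U_i$, and $\tilde\ell=\ell$. Consequently $x(T)=y$. The
peak is a contact point greater than $z_0$, so it equals $z_1$. Unimodality and
(E2) now give the form (\ref{seven}), and the balances of time and fuel give
the total lengths $\theta_0,\theta_1$ of the holds.
\end{proof}

\section{Conclusion}

Under (A1), every extremal of problem (\ref{probl}) is governed by a line that
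crosses the velocity axis at the final velocity and stays under the graph of
$\varphi+g$ up to the peak. The maximal height is found by a strictly convex
minimization in one variable, followed by a maximization in one variable. It is
attained with at most four switchings, and this bound is sharp.

Under (A2) in addition, the velocity of an optimal process never increases
after it has begun to decrease. The maximum principle is then sufficient for
all $T,\Delta m$ exactly when there are no double contacts. This is so for
every strictly concave--convex resistance, where the optimal process is unique
and is of type Ia or Ib according as $T\le T_*$ or $T>T_*$.

The proofs rely on the fact that the acceleration depends only on the velocity
and the control. They do not cover models with variable mass in the equation of
motion, or with a resistance depending on the height.

\begin{thebibliography}{9}

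\bibitem{Goddard}
R.H. Goddard, \emph{A method of reaching extreme altitudes}, Smithsonian
Miscellaneous Collections 71 (1919), no.~2.

\bibitem{DS}
A. Dmitruk, I. Samylovskiy, \emph{Classification of extremals in a simplified
Goddard model on the maximal height of rocket flight}, arXiv:1412.4278 (2014).

\bibitem{DStrolley}
A. Dmitruk, I. Samylovskiy, \emph{A simple trolley-like model in the presence
of a nonlinear friction and a bounded fuel expenditure}, Discuss. Math. Differ.
Incl. Control Optim. 33 (2013).

\bibitem{SD}
I.A. Samylovskiy, A.V. Dmitruk, \emph{Optimal synthesis in the simplified
Goddard problem on a constrained time interval}, talk at the conference
DFDE-2017, Moscow, August 2017.

\bibitem{TK1}
P. Tsiotras, H.J. Kelley, \emph{Drag-law effects in the Goddard problem},
Automatica 27 (1991), 481--490.

\bibitem{TK2}
P. Tsiotras, H.J. Kelley, \emph{Goddard problem with constrained time of
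flight}, J. Guidance, Control, and Dynamics 15 (1992), 289--296.

\bibitem{Train}
A. Albrecht, P. Howlett, P. Pudney, X. Vu, P. Zhou, \emph{The key principles of
optimal train control}, Parts 1 and 2, Transportation Research Part B 94
(2016), 482--538.

\bibitem{Vinter}
R. Vinter, \emph{Convex duality and nonlinear optimal control}, SIAM J. Control
Optim. 31 (1993), 518--538.

\bibitem{PMP}
L.S. Pontryagin, V.G. Boltyanskii, R.V. Gamkrelidze, E.F. Mishchenko,
\emph{The Mathematical Theory of Optimal Processes}, Interscience, New York,
1962.

\end{thebibliography}
\end{document}
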